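\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}

\newcommand{\E}{\mathbb E}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\cube}{\{-1,1\}^n}
\newcommand{\Hmin}{H_{\mathrm{min}}}
\newcommand{\A}{\mathcal A}

\title{From Approximate to Exact Optimization for\\ Mean-Field Spin Glasses and Random CSPs of Growing Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Short-path quantum algorithms find an exact optimum by exploiting the scarcity of near-optimal assignments. So does the conditioning-and-search algorithm with which Le Gall and Tamaki (2026) dequantized them. These results leave open how much of the cost of exact optimization lies in getting near the optimal value, and how much in attaining it.

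In this work, we show that almost all of the exponent lies in the first task for two families of random instances: the $k$-spin model, and random MAX-$k$-CSP with a fixed predicate, random negations and $m=\omega(n)$ constraints. Let $\eta>0$ be a small constant and let $n$ be large. Suppose that a classical or quantum algorithm obtains a $1-\eta$ fraction of the optimal advantage over a random assignment, with probability at least $e^{-\eta^2n}$. Then $2^{O(\eta^{1/8}\log(1/\eta))n}$ runs of this algorithm on slightly resampled copies of the input find an exact optimum with probability at least $1-2e^{-\eta^2n}$. The reduction assumes nothing else about the algorithm, and it applies whether or not the model has an overlap gap. It does not certify optimality. For these families, the running-time exponent of exact optimization is therefore the limit of the exponents of approximation, both classically and quantumly. A super-quadratic quantum speedup in the exponent of the exact problem can exist only if there is one for approximation.
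\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

Let $H\colon\cube\to\mathbb R$ be a cost function with minimum $\Hmin$. For $\eta\in(0,1)$, its \emph{threshold set} is
\[
T_\eta=\{x: H(x)\le \Hmin+\eta|\Hmin|\}.
\]
When $H$ has average zero, the condition reads $H(x)\le(1-\eta)\Hmin$. A point of $T_\eta$ then obtains a $1-\eta$ fraction of the best possible advantage over a random assignment.

\paragraph{Short-path algorithms and their dequantization.}
Building on Hastings \cite{Has18}, Dalzell, Pancotti, Campbell and Brand\~ao \cite{DPCB23} gave a quantum algorithm that minimizes a homogeneous polynomial of constant degree in time $2^{(1-c)n/2}$, provided that $T_\eta$ is an exponentially small part of the cube. Le Gall and Tamaki \cite{LGT26} showed that this guarantee is less than quadratically better than a classical one. Their algorithm samples a point of $T_\eta$ by rejection and searches a Hamming ball around it. Ozgul and Chakrabarti \cite{OC26} then obtained a super-quadratic speedup over that particular classical algorithm. All these works concern \emph{exact} optimization.

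\paragraph{Random instances.}
Two random families have a special place in this discussion. Throughout, $k\ge2$ is a constant.

The \emph{$k$-spin model} is MAX-E$k$-LIN2 with independent standard Gaussian coefficients:
\[
H(x)=\sum_{S\subseteq[n],\ |S|=k}a_S\prod_{i\in S}x_i .
\]
For $k=2$ this is the Sherrington--Kirkpatrick (SK) model. For $k\ge3$ it is the example that \cite{DPCB23} puts forward as a potential super-quadratic speedup.

\emph{Random MAX-$k$-CSP} is specified by a nonconstant predicate $P\colon\{-1,1\}^k\to\{0,1\}$ and a number $m$ of independent constraints. Each constraint applies $P$ to a uniformly random ordered tuple of $k$ distinct variables, each negated independently with probability $1/2$. If $\bar P$ is the average of $P$, the cost is
\[
H(x)=\bar Pm-\#\{\text{constraints satisfied by }x\}.
\]
When $m/n\to\infty$, the ratio $|\Hmin|/m$ tends to zero in probability. The savings proved for general MAX-$k$-CSP in \cite{DPCB23,LGT26} then vanish.

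A separate literature studies \emph{approximate} optimization of such instances. For mean-field spin glasses with no overlap gap, polynomial-time algorithms reach $T_\eta$ for every fixed $\eta$ \cite{Sub21,Mon19,AMS21}. For many other models, broad classes of stable algorithms provably do not \cite{HS22,JMSS23}.

\paragraph{Main question.}
It is not clear how an approximation algorithm could help with the exact problem. Its output may be far from every optimum in Hamming distance. It may also favor a special kind of near-optimal assignment to which the optimum does not belong. Fixing variables and recursing changes the input distribution, so an average-case guarantee is lost.

\begin{center}
\emph{On random instances, is finding an optimum exponentially harder\\ than finding a near-optimal assignment?}
\end{center}

\subsection{Statement of our results}

We show that it is not, for both families above. We write $\log$ for the binary logarithm and $h$ for the binary entropy function. Gaussian instances are handled in real arithmetic.

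For comparison, here is the guarantee of conditioning-and-search.

\begin{known}[Theorem 1.1 in \cite{LGT26}]\label{th:lgt}
Fix $k$ and $\gamma,\eta\in(0,1)$. Let $H$ be a multilinear polynomial, homogeneous of degree $k$, with $|T_\eta|\le2^{(1-\gamma)n}$. A classical algorithm minimizes $H$ with high probability in time $2^{(1-c)n+o(n)}$, where $c=\min\{\gamma,h(\eta/2k)\}$.
\end{known}

This algorithm needs uniform samples from $T_\eta$, and its exponent tends to $1$ as $\eta\to0$. Our reduction accepts any method of reaching $T_\eta$, and the exponent of its overhead tends to $0$.

Call an algorithm, classical or quantum, an \emph{$\eta$-approximator} for a distribution of instances if it outputs a point of $T_\eta$ with probability at least $e^{-\eta^2n}$. The probability is over the instance and the randomness of the algorithm. An approximator may thus fail on all but an exponentially small fraction of instances.

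\paragraph{Our first main result: the $k$-spin model.}

\begin{theorem}[Special case of Theorem~\ref{th:main}]\label{th:spin}
There are constants $C,\eta_0>0$, depending only on $k$, such that the following holds for $n\ge6k$ and $n^{-1/2}\le\eta\le\eta_0$. Given any $\eta$-approximator for the $k$-spin model, one can find an optimum of a random $k$-spin instance with probability at least $1-2e^{-\eta^2n}$, using at most
\[
2^{C\eta^{1/8}\log(1/\eta)\,n}
\]
calls to the approximator and polynomial time per call.
\end{theorem}

The outputs of the calls in fact cover all of $T_\eta$. For fixed $\eta$, this set has at least $2^{h(\eta/2k)n-o(n)}$ points by \cite[Theorem 3.3]{LGT26}. An overhead of the form $2^{\eta^{\Theta(1)}n}$ is therefore necessary for this stronger conclusion.

\paragraph{Our second main result: random MAX-$k$-CSP.}

\begin{theorem}[Special case of Theorem~\ref{th:main}]\label{th:csp}
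There are constants $C,u_0>0$, depending only on $k$, such that the following holds for every nonconstant predicate of arity $k$. Suppose that $n\ge6k$, $\eta\ge n^{-1/2}$ and
\[
u:=\max\{\eta^{1/8},(n/m)^{1/20}\}\le u_0 .
\]
Given any $\eta$-approximator for random MAX-$k$-CSP with $m$ constraints, one can find an optimum of a random instance from the same distribution with probability at least $1-2e^{-\eta^2n}$, using at most $2^{Cu\log(1/u)\,n}$ calls and time $\mathrm{poly}(n,m)$ per call.
\end{theorem}

Section~\ref{sub:case2} also treats semirandom MAX-$k$-SAT. There the negations are random, and the hypergraph is arbitrary as long as its minimum degree is a constant fraction of its average degree.

\paragraph{Classical and quantum exponents.}
For a family of distributions, let $c^{\mathrm{cl}}$ be the infimum of the constants $c$ such that, for all large $n$, a classical algorithm with running time $2^{cn}$ finds an optimum with probability at least $2/3$. Let $c^{\mathrm{cl}}(\eta)$ be the corresponding infimum for $\eta$-approximators. Define $c^{\mathrm q}$ and $c^{\mathrm q}(\eta)$ likewise for quantum algorithms.

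\begin{corollary}\label{cor:exp}
Consider the $k$-spin model, or random MAX-$k$-CSP with a fixed predicate, $m\le\mathrm{poly}(n)$ and $m/n\to\infty$. For all sufficiently small $\eta>0$,
\[
c^{\mathrm{cl}}(\eta)\le c^{\mathrm{cl}}\le c^{\mathrm{cl}}(\eta)+O_k\bigl(\eta^{1/8}\log(1/\eta)\bigr),
\]
and the same holds for the quantum exponents. In particular, if $c^{\mathrm q}<c^{\mathrm{cl}}/2$, then $c^{\mathrm q}(\eta)<c^{\mathrm{cl}}(\eta)/2$ for all sufficiently small $\eta>0$.
\end{corollary}

To dequantize an exact quantum algorithm on these families, it is thus enough to match it with classical approximation algorithms. The corollary is also a statement about hardness of approximation. If exact optimization needs exponential time, then so does reaching $T_\eta$ for some fixed $\eta>0$. This holds on the same distribution, and even if success is required only with probability $e^{-\eta^2n}$.

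\paragraph{Other consequences.}
As an illustration, Section~\ref{sub:case1} applies the reduction to the algorithm of \cite{AMS21}. For zero-field mixed $p$-spin models of bounded degree with no overlap gap, this gives exact ground states with high probability in time $O(2^{\varepsilon n})$ and polynomial space, for every $\varepsilon>0$. Section~\ref{sub:gibbs} gives a version of the reduction for Gibbs measures.

\subsection{Overview of our techniques}

\paragraph{Resampling the instance.}
The analysis in \cite{LGT26} combines a thin threshold set with a correlated pair of \emph{assignments}. We combine it with a correlated pair of \emph{instances}. One trial of our algorithm adds noise of a small rate $\tau$ to the input, negates a random set of variables, and calls the approximator. We must show that a trial returns the original optimum with probability $2^{-\varepsilon n}$, for a small $\varepsilon$.

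\paragraph{Convexity.}
Here is the idea for Gaussian instances, stated informally. By symmetry, take the target to be the all-ones assignment $o$. Consider the instances for which $o$ is optimal, and the instances on which the approximator succeeds by returning $o$. Each set has Gaussian measure about $2^{-n}$. Two arbitrary sets of this size can be too far apart for weak noise to connect them.

These two sets, however, both lie in the set of instances for which $o\in T_\eta$. That set is \emph{convex}, since $H$ is linear in its coefficients. If threshold sets are thin, its measure is not much more than $2^{-n}$. A Gaussian measure conditioned on a convex set still concentrates, however small the set is. The two sets must therefore be close, and weak noise carries one to the other. Schematically,
\[
\boxed{\text{symmetry}+\text{thin threshold sets}+\text{convexity}}
\ \Longrightarrow\
\boxed{\text{noisy reruns cover }T_\eta}.
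\]
The proof replaces the convex set by a log-concave ``planted'' measure, and measures of sets by relative entropies.

\paragraph{Discrete instances.}
The midpoint of two formulas is not a formula. We replace it by a \emph{crossover}, which takes each constraint from one of two suitably coupled formulas at random. If two distributions of formulas are far apart, their crossover has noticeably higher entropy. When $m/n$ is large, the crossover also keeps $o$ near-optimal. Thinness does not allow both, so the two distributions are close.

\paragraph{Thinness.}
We do not assume that threshold sets are thin. Integration by parts shows that two low-temperature Gibbs samples are strongly correlated, and this bounds the entropy of the Gibbs measure. The Parisi formula plays no role in the reduction.

\subsection{Related work and organization}

\paragraph{Other related works.}
Rerunning a heuristic on perturbed data is the noising method of Charon and Hudry \cite{CH93}. A similar idea underlies perturb-and-MAP sampling \cite{PY11}. Our contribution is the analysis.

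Beier and V\"ocking \cite{BV06} obtain exact solutions of randomly perturbed instances from algorithms with inverse-polynomial precision. We need only constant precision. Comparing the exponential complexity of exact and approximate optimization in the worst case is the subject of Gap-ETH \cite{Din16,MR17}. The closest result there is due to Applebaum \cite{App17}, who derives Gap-ETH from the hardness of formulas whose almost-satisfying assignments are not much more numerous than their satisfying ones. His reduction does not preserve a given distribution of instances.

A recent subexponential algorithm is reported to solve MAX-$k$-SAT in time $2^{O(km/\sqrt{\log m})}$; see \cite[Proposition 3.11]{Maj26}. We do not use it. It gives no savings once $m/n$ is much larger than $\sqrt{\log n}$, a range that Theorem~\ref{th:csp} covers. Algorithms with running time $(2-\varepsilon)^n$ for semirandom instances appear in \cite{Semi26}.

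Our Gaussian argument uses Talagrand's transportation inequality \cite{Tal96}, as extended by Otto and Villani \cite{OV00}. The discrete argument uses a sequential coupling in the style of Marton \cite{Mar96}. The entropy gain of crossovers goes back to Ollivier and Villani \cite{OV12}, and was proved with sequential couplings by Gozlan, Roberto, Samson and Tetali \cite{GRST14}. Our conclusion resembles reverse hypercontractivity \cite{MOS13}, which, applied directly to sets of measure $2^{-n}$, gives only $2^{-O(n/\tau)}$.

\paragraph{Organization of the paper.}
Section~\ref{sec:framework} defines the reduction and derives its guarantee from two properties of the noise and a thinness bound. Section~\ref{sec:noise} establishes the two properties. Section~\ref{sec:main} proves the thinness bound and the main results. Two calculations are deferred to Section~\ref{sec:details}, and Section~\ref{sec:conclusion} concludes.

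\section{A Resampling Framework for Exact Optimization}\label{sec:framework}

We write $\odot$ for the coordinatewise product and $o=(1,\dots,1)$. Shannon entropy $\mathrm{Ent}$ and relative entropy $\mathrm{KL}$ are measured in nats.

\subsection{Ensembles and the algorithm}

An \emph{ensemble} is a product distribution $\pi=\pi^{(1)}\otimes\dots\otimes\pi^{(m)}$ on instances $a=(a_1,\dots,a_m)$, together with costs
\[
H_a(x)=\sum_{j=1}^mC_j(a_j,x)
\]
and weights $w_1,\dots,w_m>0$. We consider two kinds.

\begin{itemize}
\item \emph{Gaussian ensembles.} Each $a_j$ is a standard Gaussian, and $C_j(a_j,x)=w_ja_j\prod_{i\in S_j}x_i$ for some $S_j\subseteq[n]$. A vector $z\in\cube$ acts by $z\cdot a_j=a_j\prod_{i\in S_j}z_i$.
\item \emph{Discrete ensembles.} Each $\pi^{(j)}$ is a positive distribution on a finite set. For every $x$ we have $|C_j(a_j,x)|\le w_j$ and $\E\,C_j(a_j,x)=0$. The group $\cube$ acts on the finite set, preserves $\pi^{(j)}$, and satisfies $C_j(z\cdot a_j,z\odot x)=C_j(a_j,x)$.
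\end{itemize}

In both cases $z\cdot a$ is the instance obtained by negating the variables $i$ with $z_i=-1$. It has the same law as $a$. Define
\[
\sigma^2=\sum_jw_j^2,\qquad
\delta=\begin{cases}0&\text{for Gaussian ensembles},\\ n\max_jw_j^2/\sigma^2&\text{for discrete ensembles}.\end{cases}
\]
For a discrete ensemble with equal weights, $\delta=n/m$.

A function $\varphi_a(x)$ is \emph{equivariant} if $\varphi_{z\cdot a}(z\odot x)=\varphi_a(x)$. If it is also bounded below, then $\E_\pi\varphi_a(x)$ is defined and does not depend on $x$. Hence
\begin{equation}\label{eq:sym}
\E_\pi\sum_x\varphi_a(x)=2^n\,\E_\pi\,\varphi_a(o).
\end{equation}

\paragraph{Noise.}
Let $\tau\in(0,1/2]$. For a Gaussian ensemble, a \emph{noisy copy} of $a$ is
\[
a'=(1-\tau)a+\sqrt{2\tau-\tau^2}\,g,
\]
where $g$ is an independent standard Gaussian vector. For a discrete ensemble, each $a_j$ is independently replaced by a fresh sample from $\pi^{(j)}$ with probability $\tau$.

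Write $Nf(a)=\E[f(a')\mid a]$, and write $\mu N$ for the law of $a'$ when $a\sim\mu$. The noise commutes with negations and is reversible with respect to $\pi$. In particular, $\mu N$ has density $N(d\mu/d\pi)$ with respect to $\pi$.

\paragraph{The algorithm.}
Let $\A$ be a randomized map from instances to assignments. One \emph{trial} on input $a$ is the following.
\begin{enumerate}
\item Draw a noisy copy $a'$ of $a$, and then a noisy copy $a''$ of $a'$.
\item Draw a uniform $z\in\cube$ and return $z\odot\A(z\cdot a'')$.
\end{enumerate}
The algorithm runs independent trials and keeps the result with the smallest value of $H_a$. It does not need to know $\Hmin$.

Put $Q_a(x)=\Pr[z\odot\A(z\cdot a)=x]$. Let $\bar Q_a(x)$ be the probability that a trial returns $x$. Thus $a\mapsto\bar Q_a(x)$ is obtained by applying $N^2$ to $a\mapsto Q_a(x)$. Both $Q$ and $\bar Q$ are equivariant.

\subsection{Abstract resampling theorem}

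For $b>0$, put $\beta=b\sqrt n/\sigma$, so that $\beta^2\sigma^2=b^2n$. Call $b$ \emph{admissible} if $b\sqrt\delta\le1/8$. For a discrete ensemble this says that $\beta w_j\le1/8$ for all $j$. Define the Gibbs measure and a potential by
\[
G^b_a(x)=\frac{e^{-\beta H_a(x)}}{\sum_ye^{-\beta H_a(y)}},\qquad
\Phi_b(a)=-\ln G_a^b(o)=\beta H_a(o)+\ln\sum_ye^{-\beta H_a(y)} .
\]
By \eqref{eq:sym}, $2^ne^{-\Phi_b}$ is a probability density with respect to $\pi$. We call the corresponding distribution $\pi_b$ the \emph{planted measure}.

From now on, $\mu$ and $\nu$ denote distributions on instances with bounded density with respect to $\pi$. Define
\begin{equation}\label{eq:D}
D_b(\mu):=\KL{\mu}{\pi_b}=\KL{\mu}{\pi}+\E_\mu\Phi_b-n\ln2\ \ge0 .
\end{equation}
Section~\ref{sec:noise} shows that every ensemble has the following two properties, for every admissible $b$ and with $C_0=1100$:
\begin{align}
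\KL{\mu N}{\nu N}&\le\frac{C_0}{\tau}\bigl(D_b(\mu)+D_b(\nu)+b^4\delta n\bigr)
&&\text{for all }\mu,\nu,\tag{S}\label{eq:S}\\
N\Phi_{b/(1-\tau)}(a)&\le\Phi_b(a)+8\tau b^2n
&&\text{for all }a.\tag{R}\label{eq:R}
\end{align}
The \emph{smoothing} property \eqref{eq:S} says that two distributions near the planted measure become close to each other after noise, even if their supports are disjoint. The \emph{robustness} property \eqref{eq:R} says that noise does not much reduce the Gibbs weight of $o$.

\begin{theorem}[Abstract resampling principle]\label{th:abstract}
Assume \eqref{eq:S} and \eqref{eq:R}. For all admissible $b_1,b_2$ and all $\mu,\nu$,
\[
\E_\mu\ln\frac{2^n}{N^2(d\nu/d\pi)}\le
\E_\mu\Phi_{b_2}+8\tau b_2^2n+\frac{C_0}{\tau}\bigl(D_{b_1}(\mu)+D_{b_1}(\nu)+b_1^4\delta n\bigr).
\]
\end{theorem}

\begin{proof}
Let $f=N(d\nu/d\pi)$. This is the density of $\nu N$, and it is bounded and positive. Jensen's inequality gives $-\ln Nf\le-N\ln f$. The left-hand side is therefore at most
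\[
n\ln2-\E_{\mu N}\ln f=\KL{\mu N}{\nu N}+\bigl(n\ln2-\KL{\mu N}{\pi}\bigr).
\]
Bound the first term by \eqref{eq:S} with $b=b_1$. By \eqref{eq:D} applied to $\mu N$, the second term is at most $\E_{\mu N}\Phi_{b_2/(1-\tau)}$. By \eqref{eq:R}, this is at most $\E_\mu\Phi_{b_2}+8\tau b_2^2n$.
\end{proof}

\subsection{A black-box theorem}

An \emph{$\eta$-selection} is an equivariant function $\varphi_a(x)\ge0$ that vanishes for $x\notin T_\eta(a)$ and satisfies
\[
\sum_x\varphi_a(x)\le1\quad\text{for all }a,\qquad
p_\varphi:=\E_\pi\sum_x\varphi_a(x)\ge e^{-\eta^2n}.
\]
By \eqref{eq:sym}, $2^n\varphi_a(o)/p_\varphi$ is a probability density with respect to $\pi$. We denote the corresponding distribution by $\mu_\varphi$. A function $s$ is a \emph{thinness bound} if
\begin{equation}\label{eq:T}
\E_{\mu_\varphi}\Phi_b+\eta^2n\le s(b)\,n\tag{T}
\end{equation}
for every $\eta$-selection $\varphi$ and every admissible $b\ge1$.

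\begin{theorem}[Black-box exact optimization from approximation]\label{th:blackbox}
Assume \eqref{eq:S}, \eqref{eq:R} and \eqref{eq:T}, and let $\A$ be an $\eta$-approximator. For admissible $b_1,b_2\ge1$, put
\[
\Gamma=s(b_2)+8\tau b_2^2+\frac{C_0}{\tau}\bigl(2s(b_1)+b_1^4\delta\bigr).
\]
Then, with probability at least $1-2e^{-\eta^2n}$, every point of $T_\eta(a)$ is returned by one of $\lceil2ne^{\Gamma n}\rceil$ independent trials.
\end{theorem}

\begin{proof}
Let
\[
B(a)=\{x\in T_\eta(a):\bar Q_a(x)<e^{-\Gamma n}\}.
\]
We claim that $\Pr[B(a)\ne\emptyset]<e^{-\eta^2n}$. Suppose not. Let $\varphi_a$ be the uniform distribution on $B(a)$, or zero if $B(a)$ is empty. Then $\varphi$ is an $\eta$-selection. So is $\psi_a(x)=Q_a(x)\mathbf 1[x\in T_\eta(a)]$, because $p_\psi$ is the success probability of $\A$. Put $\mu=\mu_\varphi$ and $\nu=\mu_\psi$.

Both densities are at most $2^ne^{\eta^2n}$. By \eqref{eq:D} and \eqref{eq:T}, both $D_{b_1}(\mu)$ and $D_{b_1}(\nu)$ are at most $s(b_1)n$. Since $Q_a(o)\ge\psi_a(o)$, we also have
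\[
\bar Q_a(o)\ge e^{-\eta^2n}\,2^{-n}\,N^2(d\nu/d\pi)(a).
\]
Theorem~\ref{th:abstract} and \eqref{eq:T} now give $\E_\mu\ln(1/\bar Q_a(o))\le\Gamma n$. But $o\in B(a)$ holds $\mu$-almost surely, so $\ln(1/\bar Q_a(o))>\Gamma n$ almost surely. This contradiction proves the claim.

If $B(a)$ is empty, each point of $T_\eta(a)$ is missed by all trials with probability at most $e^{-2n}$. Some point is then missed with probability at most $2^ne^{-2n}\le e^{-\eta^2n}$.
\end{proof}

\section{Analysis of Correlated Instances}\label{sec:noise}

This section proves \eqref{eq:S} and \eqref{eq:R} for both kinds of ensembles.

\subsection{Transportation analysis}

The Wasserstein distance $W_2(\mu,\nu)$ is the infimum of $(\E\|a-\hat a\|^2)^{1/2}$ over couplings of $a\sim\mu$ and $\hat a\sim\nu$. We use the following known inequality.

\begin{known}[\cite{Tal96,OV00}]\label{th:T2}
Let $\lambda$ be a probability measure on $\mathbb R^m$ with Lebesgue density $e^{-V}$, where $V$ is smooth and $\nabla^2V\succeq I$. Then $W_2(\mu,\lambda)^2\le2\,\KL{\mu}{\lambda}$ for every probability measure $\mu$ with finite second moment.
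\end{known}

\begin{proposition}\label{prop:gauss}
Gaussian ensembles satisfy \eqref{eq:S} and \eqref{eq:R}.
\end{proposition}

\begin{proof}
The function $\Phi_b$ is the logarithm of a sum of exponentials of linear functions of $a$, so it is smooth and convex. Theorem~\ref{th:T2} therefore applies to $\pi_b$. With the triangle inequality, it gives
\[
W_2(\mu,\nu)^2\le4\bigl(D_b(\mu)+D_b(\nu)\bigr).
\]
For fixed $a$ and $\hat a$, the relative entropy between the laws of their noisy copies is
\[
\frac{(1-\tau)^2\|a-\hat a\|^2}{2(2\tau-\tau^2)}\le\frac{\|a-\hat a\|^2}{2\tau}.
\]
Joint convexity of relative entropy gives $\KL{\mu N}{\nu N}\le W_2(\mu,\nu)^2/(2\tau)$. This proves \eqref{eq:S}, with $2$ in place of $C_0$.

For \eqref{eq:R}, fix $a$ and put $\beta'=\beta/(1-\tau)\le2\beta$. For every $x$, the variable $\beta'H_{a'}(x)$ is Gaussian with mean $\beta H_a(x)$ and variance at most $8\tau b^2n$. Hence
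\begin{equation}\label{eq:mgf}
\E\,\beta'H_{a'}(x)=\beta H_a(x),\qquad
\E\,e^{-\beta'H_{a'}(x)}\le e^{8\tau b^2n}e^{-\beta H_a(x)} .
\end{equation}
Sum the second relation over $x$, apply Jensen's inequality to the logarithm, and add the first relation at $x=o$. The result is \eqref{eq:R}.
\end{proof}

\subsection{Crossover analysis}

For distributions $p,q$ on a finite set, let
\[
\Delta(p,q)=\sum_z\frac{(p(z)-q(z))^2}{p(z)+q(z)},
\]
with $0/0=0$. The next lemma contains what we need about a single constraint. Its constants do not depend on the size of the set. This matters because a random constraint takes about $n^k$ values.

\begin{lemma}[Coupling one constraint]\label{lem:one}
For distributions $p,q$ on a finite set, there is a Markov kernel $K=K_{p,q}$ with the following properties. Here $\Delta=\Delta(p,q)$, and $\lambda,\lambda'$ are any positive distributions with $\lambda'\le2\lambda$.
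\begin{enumerate}
\item If $y\sim q$ and $z\sim K(\cdot\mid y)$, then $z\sim p$ and $\Pr[z\ne y]\le\sqrt{2\Delta}$.
\item $\KL{\frac{p+q}2}{\lambda}\le\frac12\KL p\lambda+\frac12\KL q\lambda-\frac14\Delta$.
\item With $\mathbf 1_y$ denoting the point mass at $y$,
\[
\E_{y\sim q}\,\mathrm{KL}\bigl((1-\tau)K(\cdot\mid y)+\tau\lambda\ \big\|\ (1-\tau)\mathbf 1_y+\tau\lambda\bigr)
\le\frac{133\Delta+2\,\KL p{\lambda'}}{\tau}.
\]
\end{enumerate}
\end{lemma}

The proof is in Section~\ref{sub:one}. We also use the following consequence of the chain rule and the convexity of relative entropy. Let $Y=(Y_1,\dots,Y_m)$ be a random vector, and let $\mathcal F_j$ be a $\sigma$-field that determines $Y_{<j}=(Y_1,\dots,Y_{j-1})$. Then
\begin{equation}\label{eq:chain}
\KL{\mathrm{law}(Y)}{\lambda_1\otimes\dots\otimes\lambda_m}\le\sum_j\E\,\KL{\mathrm{law}(Y_j\mid\mathcal F_j)}{\lambda_j}.
\end{equation}

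\begin{proposition}\label{prop:discrete}
Discrete ensembles satisfy \eqref{eq:S} and \eqref{eq:R}.
\end{proposition}

\begin{proof}
Fix an admissible $b$. The first four steps prove \eqref{eq:S}.

\paragraph{Step 1: the coupling.}
Draw the whole instance $\hat a\sim\nu$. Then, for $j=1,\dots,m$ in turn, put
\[
p_j=\mu(\cdot\mid a_{<j}),\qquad q_j=\nu(\cdot\mid\hat a_{<j}),\qquad K_j=K_{p_j,q_j},
\]
and draw $a_j\sim K_j(\cdot\mid\hat a_j)$ with fresh randomness. Here $p_j$ and $q_j$ are conditional laws of the $j$th coordinate.

The prefix $a_{<j}$ depends only on $\hat a_{<j}$ and on fresh randomness. Given both prefixes, $\hat a_j$ therefore has law $q_j$, and $a_j$ has law $p_j$ by Item 1 of Lemma~\ref{lem:one}. In particular $a\sim\mu$. Write
\[
\Delta_j=\Delta(p_j,q_j),\qquad \Delta_*=\sum_j\E\,\Delta_j .
\]

\paragraph{Step 2: the crossover gains entropy.}
Let $a^\times_j$ be $a_j$ or $\hat a_j$ according to independent fair coins, and let $\mu^\times$ be the law of $a^\times$. Given both prefixes and the first $j-1$ coins, $a_j^\times$ has law $(p_j+q_j)/2$. By \eqref{eq:chain}, Item 2, and the chain rule for $\mu$ and for $\nu$,
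\begin{equation}\label{eq:gain}
\KL{\mu^\times}{\pi}\le\tfrac12\KL\mu\pi+\tfrac12\KL\nu\pi-\tfrac14\Delta_* .
\end{equation}

\paragraph{Step 3: the crossover keeps the potential low.}
Fix $a$ and $\hat a$, and put $\bar H=(H_a+H_{\hat a})/2$. Then
\[
H_{a^\times}(x)=\bar H(x)+\sum_j\epsilon_jU_j(x),\qquad U_j(x)=\tfrac12\bigl(C_j(a_j,x)-C_j(\hat a_j,x)\bigr),
\]
where the $\epsilon_j$ are independent uniform signs and $|U_j(x)|\le w_j\mathbf 1[a_j\ne\hat a_j]$. Jensen's inequality and $\cosh t\le e^{t^2/2}$ give
\[
\E_\epsilon\ln\sum_xe^{-\beta H_{a^\times}(x)}\le\ln\sum_xe^{-\beta\bar H(x)}+\frac{\beta^2}2\sum_jw_j^2\,\mathbf 1[a_j\ne\hat a_j].
\]
By Cauchy--Schwarz, the first term on the right is at most the average of the same expression for $H_a$ and for $H_{\hat a}$. Also $\E_\epsilon H_{a^\times}(o)=\bar H(o)$.

We now average over $a$ and $\hat a$. Item 1 bounds the conditional probability of $a_j\neq\hat a_j$ by $\sqrt{2\Delta_j}$, and
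\[
\frac{\beta^2w_j^2}2\sqrt{2\Delta_j}\le\frac{\Delta_j}8+\beta^4w_j^4,\qquad
\sum_j\beta^4w_j^4\le b^4\delta n .
\]
We obtain
\begin{equation}\label{eq:energy}
\E_{\mu^\times}\Phi_b\le\tfrac12\E_\mu\Phi_b+\tfrac12\E_\nu\Phi_b+\tfrac18\Delta_*+b^4\delta n .
\end{equation}
Add \eqref{eq:gain} and \eqref{eq:energy}. Since $D_b(\mu^\times)\ge0$, it follows that
\begin{equation}\label{eq:close}
\Delta_*\le4\bigl(D_b(\mu)+D_b(\nu)\bigr)+8b^4\delta n .
\end{equation}

\paragraph{Step 4: noise hides the difference.}
Let $\lambda_j'=\pi_b(\cdot\mid a_{<j})$ be the conditional law of the $j$th coordinate under the planted measure. Changing this coordinate changes each difference $H_a(y)-H_a(o)$ by at most $4w_j$. It therefore changes $\Phi_b$ by at most $4\beta w_j\le1/2$. Hence $\lambda_j'\le e^{1/2}\pi^{(j)}\le2\pi^{(j)}$.

Condition on $\hat a$. A noisy copy of $\hat a$ then has independent coordinates, with laws $(1-\tau)\mathbf 1_{\hat a_j}+\tau\pi^{(j)}$. Let $a'$ be a noisy copy of $a$. Given $\hat a$, $a_{<j}$ and $a'_{<j}$, the coordinate $a_j'$ has law $(1-\tau)K_j(\cdot\mid\hat a_j)+\tau\pi^{(j)}$.

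By joint convexity, $\KL{\mu N}{\nu N}$ is at most the average over $\hat a$ of the relative entropy between the conditional laws of the two noisy copies. Apply \eqref{eq:chain} to these conditional laws. In the $j$th term, average over $\hat a_j\sim q_j$ using Item 3. This gives
\[
\KL{\mu N}{\nu N}\le\frac1\tau\sum_j\E\bigl[133\Delta_j+2\,\KL{p_j}{\lambda_j'}\bigr]
=\frac{133\Delta_*+2D_b(\mu)}{\tau},
\]
where the equality is the chain rule for $\KL\mu{\pi_b}$. Together with \eqref{eq:close}, this proves \eqref{eq:S}.

\paragraph{Step 5: robustness.}
Fix $a$ and $x$, and put $\beta'=\beta/(1-\tau)\le2\beta$. The variables
\[
Y_j=C_j(a'_j,x)-(1-\tau)C_j(a_j,x)
\]
are independent and have mean zero. They satisfy $|\beta'Y_j|\le4\beta w_j\le1$ and
\[
\E Y_j^2\le\E\bigl(C_j(a'_j,x)-C_j(a_j,x)\bigr)^2\le2\tau w_j^2 .
\]
Since $e^t\le1+t+t^2$ for $|t|\le1$, we get $\E e^{-\beta'Y_j}\le e^{8\tau\beta^2w_j^2}$. Thus \eqref{eq:mgf} holds, and \eqref{eq:R} follows as before.
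\end{proof}

\section{Proof of the Main Results}\label{sec:main}

It remains to supply a thinness bound. We do this for all ensembles at once, and then specialize.

\subsection{The thinness bound and the general theorem}

Define
\[
d(x)=\frac{\E_\pi\bigl(H_a(x)-H_a(o)\bigr)^2}{\sigma^2},\qquad
\Lambda(\theta)=\frac1n\max\{\mathrm{Ent}(Z):\E\,d(Z)\le\theta\},
\]
where $Z$ ranges over random assignments. The function $\Lambda$ depends only on the covariance of the costs.

\begin{lemma}[Entropy of the Gibbs measure]\label{lem:entropy}
For every admissible $b$, we have $\E_\pi\mathrm{Ent}(G_a^b)\le n\Lambda(7/b)$.
\end{lemma}

The proof is in Section~\ref{sub:entropy}.

\begin{proposition}\label{prop:thin}
For every ensemble, $s(b)=\Lambda(7/b)+7b\eta$ is a thinness bound.
\end{proposition}

\begin{proof}
Let $\varphi$ be an $\eta$-selection and let $b\ge1$ be admissible. Put
\[
F(a)=\beta\Hmin(a)+\ln\sum_xe^{-\beta H_a(x)},\qquad M(a)=\max_x|H_a(x)| .
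\]
Under $\mu_\varphi$ we have $o\in T_\eta(a)$, and so $\Phi_b\le F+\beta\eta M$. Both $F$ and $M$ are nonnegative and invariant under negations. By \eqref{eq:sym}, they have the same expectations under $\mu_\varphi$ as under the distribution $\bar\mu$ with density $\sum_x\varphi_a(x)/p_\varphi$. This density is at most $e^{\eta^2n}$.

Suppose that $\E_\pi e^{tY}\le Ke^{t^2v/2}$ for all $t>0$. Jensen's inequality gives $t\,\E_{\bar\mu}Y\le\eta^2n+\ln K+t^2v/2$. Optimizing over $t$,
\begin{equation}\label{eq:tilt}
\E_{\bar\mu}Y\le\sqrt{2v(\eta^2n+\ln K)} .
\end{equation}

For $Y=M$ we may take $K=2^{n+1}$ and $v=\sigma^2$, using Hoeffding's lemma in the discrete case. Hence $\E_{\bar\mu}M\le3\sigma\sqrt n$, that is, $\beta\eta\,\E_{\bar\mu}M\le3b\eta n$.

For $Y=F-\E_\pi F$ we may take $K=1$ and $v=4b^2n$. In the Gaussian case this holds by Gaussian concentration, since $F$ is $2\beta\sigma$-Lipschitz. In the discrete case it is McDiarmid's bound, since changing $a_j$ changes $F$ by at most $4\beta w_j$. By \eqref{eq:tilt}, $\E_{\bar\mu}F\le\E_\pi F+3b\eta n$.

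Finally, $F(a)=-\ln\max_xG_a^b(x)\le\mathrm{Ent}(G^b_a)$. Lemma~\ref{lem:entropy} therefore gives $\E_{\mu_\varphi}\Phi_b\le n(\Lambda(7/b)+6b\eta)$. Since $\eta^2\le b\eta$, this proves \eqref{eq:T}.
\end{proof}

Let $\alpha(x)\in[0,1/2]$ be the fraction of coordinates of $x$ that carry the minority sign. For $L\ge1$, call an ensemble \emph{$L$-sensitive} if
\[
d(x)\ge\alpha(x)/L\qquad\text{for all }x .
\]

\begin{theorem}[Main theorem]\label{th:main}
There is an absolute constant $C$ with the following property. Consider an $L$-sensitive ensemble, Gaussian or discrete. Suppose that $\eta\ge n^{-1/2}$ and
\[
\max\{\eta^{1/8},\delta^{1/20}\}\le u\le\frac1{14L}.
\]
Let $\A$ be an $\eta$-approximator, and run $\lceil2^{CLu\log(1/u)n}\rceil$ trials with $\tau=u^3$. With probability at least $1-2e^{-\eta^2n}$, every point of $T_\eta(a)$ is returned by some trial. In that case the best result is an optimum.
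\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{eq:Lambda}
\Lambda(\theta)\le h(L\theta)+1/n\qquad\text{whenever }L\theta\le1/2 .
\end{equation}
Suppose that $\E\,d(Z)\le\theta$. Let $Z'$ be whichever of $Z$ and $-Z$ has fewer negative coordinates, with $Z'=Z$ in a tie. Then $\mathrm{Ent}(Z)\le\mathrm{Ent}(Z')+\ln2$. The expected fraction of negative coordinates of $Z'$ is at most $L\theta$. Subadditivity of entropy and concavity of $h$ give $\mathrm{Ent}(Z')\le nh(L\theta)\ln 2$, which proves \eqref{eq:Lambda}.

Take $b_1=u^{-4}$ and $b_2=u^{-1}$. Both are admissible, since $b_1\sqrt\delta\le u^6\le1/8$. We have $\eta\le u^8$, $\delta\le u^{20}$ and $1/n\le u^{16}$.Propositions~\ref{prop:gauss}, \ref{prop:discrete} and~\ref{prop:thin} verify the hypotheses of Theorem~\ref{th:blackbox}. Using \eqref{eq:Lambda} and $h(t)\le t\log(e/t)$, we find
\[
2s(b_1)+b_1^4\delta=O\bigl(Lu^4\log(1/u)\bigr),\qquad
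s(b_2)+8\tau b_2^2=O\bigl(Lu\log(1/u)\bigr).
\]
Hence $\Gamma=O(Lu\log(1/u))$. The factor $2n$ in the number of trials is absorbed because $un\ge n^{15/16}$.
\end{proof}

\subsection{Case 1: spin glasses}\label{sub:case1}

The following observation is used in both cases.

\begin{lemma}\label{lem:odd}
Let $n\ge6k$, $1\le r\le k$ and $x\in\cube$. For uniformly random distinct indices $i_1,\dots,i_r$,
\[
\Pr[x_{i_1}\cdots x_{i_r}=-1]\ge3^{1-k}\alpha(x).
\]
\end{lemma}

\begin{proof}
Require $x_{i_2},\dots,x_{i_r}$ to have the majority sign, and $x_{i_1}$ to have the sign that then makes the product $-1$. The first index qualifies with probability at least $\alpha(x)$. Each later index qualifies with conditional probability at least $(n/2-k)/n\ge1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:spin}]
The $k$-spin model is a Gaussian ensemble with $w_j=1$. Its function $d(x)$ is four times the probability in Lemma~\ref{lem:odd} with $r=k$. It is therefore $3^k$-sensitive. Apply Theorem~\ref{th:main} with $u=\eta^{1/8}$.
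\end{proof}

With uniform $\pm1$ coefficients we get a discrete ensemble with the same $d$ and with $\delta=n/\binom nk$. Theorem~\ref{th:main} covers this model too.

Now consider a mixed $p$-spin model with fixed $c_2,\dots,c_k$, not all zero, and independent standard Gaussian coefficients:
\[
H(x)=\sum_{p=2}^kc_pn^{-(p-1)/2}\sum_{i_1,\dots,i_p=1}^na_{i_1\dots i_p}x_{i_1}\cdots x_{i_p}.
\]
The model has \emph{no overlap gap} if its zero-temperature Parisi functional has a strictly increasing minimizer \cite[Assumption 2]{AMS21}. Under this assumption, for every fixed $\eta>0$, a polynomial-time algorithm outputs a point of $T_\eta$ with probability tending to $1$ \cite[Corollary 2.2]{AMS21}.

\begin{corollary}\label{cor:nogap}
Fix a mixed $p$-spin model as above with no overlap gap, and fix $\varepsilon>0$. A classical algorithm finds an exact ground state with probability $1-e^{-\Omega(n)}$, in time $O(2^{\varepsilon n})$ and polynomial space.
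\end{corollary}

\begin{proof}
The model is a Gaussian ensemble. Put $\xi(t)=\sum_pc_p^2t^p$ and $\bar x=\frac1n\sum_ix_i$. Then
\[
d(x)=2\bigl(1-\xi(\bar x)/\xi(1)\bigr)\ge2(1-|\bar x|)=4\alpha(x).
\]
Apply Theorem~\ref{th:main} with $L=1$ and a sufficiently small constant $\eta$. Only the best result so far needs to be stored.
\end{proof}

For the SK model, the absence of an overlap gap is established in the preprint \cite{Che26}, which builds on \cite{Lop26}.

\subsection{Case 2: random constraint satisfaction}\label{sub:case2}

\begin{proof}[Proof of Theorem~\ref{th:csp}]
A constraint $a_j$ consists of distinct indices $i_1,\dots,i_k$ and signs $s_1,\dots,s_k$. Its cost is
\[
C_j(a_j,x)=\bar P-P(s_1x_{i_1},\dots,s_kx_{i_k}).
\]
A vector $z$ acts by $s_\ell\mapsto s_\ell z_{i_\ell}$. This is a discrete ensemble with $w_j=1$ and $\delta=n/m$.

Expand $P$ in the Fourier basis and average over the signs. By Lemma~\ref{lem:odd},
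\[
d(x)=4\sum_{\emptyset\ne S\subseteq[k]}\widehat P(S)^2\,\Pr\Bigl[\prod_{\ell\in S}x_{i_\ell}=-1\Bigr]
\ge4\cdot3^{1-k}\,\mathrm{Var}(P)\,\alpha(x).
\]
A nonconstant predicate has $\mathrm{Var}(P)\ge2^{-k-1}$. The ensemble is therefore $6^k$-sensitive, and Theorem~\ref{th:main} applies.
\end{proof}

For semirandom MAX-$k$-SAT, fix any $m$ clause scopes of size $k$ in which every variable occurs at least $km/(Dn)$ times. Choose only the signs at random. If $x$ has a negative coordinate in a clause, then $x$ and $o$ give that clause different truth values with probability $2^{1-k}$. There are at least $\alpha(x)m/D$ such clauses. Theorem~\ref{th:main} thus applies with $L=2^kD$ and $\delta=n/m$.

\subsection{Classical and quantum exponents}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
For large $n$, an exact algorithm is an $\eta$-approximator. This gives the first inequality.

For the second, fix a small $\eta$ and let $u$ be the power of two in $[\eta^{1/8},2\eta^{1/8})$. Since $\delta\to0$, Theorem~\ref{th:main} applies for all large $n$. It turns an $\eta$-approximator with running time $2^{cn}$ into an exact algorithm with running time $2^{(c+O_k(u\log(1/u)))n}\,\mathrm{poly}(n)$ and success probability tending to $1$.

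The reduction uses $\A$ only as a randomized map on classical inputs, so the same argument covers quantum algorithms. Letting $\eta\to0$ gives $c^{\mathrm{cl}}(\eta)\to c^{\mathrm{cl}}$ and $c^{\mathrm q}(\eta)\to c^{\mathrm q}$, which implies the last assertion.
\end{proof}

\subsection{Gibbs measures}\label{sub:gibbs}

Suppose that an algorithm nearly minimizes the variational free energy, meaning that its output law has small relative entropy with respect to the Gibbs measure. It may still miss almost all of the Gibbs mass. After resampling, relative entropy is small in the opposite direction as well. No sensitivity assumption is needed here.

\begin{theorem}\label{th:gibbs}
Consider any ensemble. Let $b$ be admissible, and let $\varepsilon>0$ satisfy $\varepsilon+b^4\delta\le b^2/4$. Suppose that $\E_\pi\KL{\mathrm{law}(\A(a)\mid a)}{G_a^b}\le\varepsilon n$. Then, for $\tau=\sqrt{\varepsilon+b^4\delta}/b$, the output law of one trial satisfies
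\[
\E_\pi\KL{G^b_a}{\bar Q_a}\le(C_0+8)\,b\sqrt{\varepsilon+b^4\delta}\;n .
\]
\end{theorem}

\begin{proof}
Take $\mu=\pi_b$, so that $D_b(\mu)=0$. Let $\nu$ have density $2^nQ_a(o)$. By \eqref{eq:sym}, $D_b(\nu)=\E_\pi\KL{Q_a}{G_a^b}$. This is at most $\varepsilon n$, by convexity and the equivariance of $G^b$. Again by \eqref{eq:sym},
\[
\E_\pi\KL{G_a^b}{\bar Q_a}=\E_\mu\ln\frac{2^n}{N^2(d\nu/d\pi)}-\E_\mu\Phi_b .
\]
Apply Theorem~\ref{th:abstract} with $b_1=b_2=b$.
\end{proof}

\section{Technical Details}\label{sec:details}

\subsection{Details of the crossover analysis}\label{sub:one}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Write $r_+=\max\{r,0\}$. Let $t=\sum_z(p(z)-q(z))_+$ be the total variation distance. Let $\rho(y)=(q(y)-p(y))_+/q(y)$, with $\rho(y)=0$ if $q(y)=0$. Define
\begin{align*}
e_y(z)&=\rho(y)\min\{p(z),q(z)\}+(p(z)-q(z))_+,\\
K(z\mid y)&=(1-t)(1-\rho(y))\,\mathbf 1[z=y]+e_y(z).
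\end{align*}
Since $\sum_ze_y(z)=\rho(y)(1-t)+t$, this is a Markov kernel. Note that $e_y\le p$. We have
\begin{equation}\label{eq:moments}
\E_q\rho=t,\qquad t^2\le\frac\Delta2,\qquad
\E_q\rho^2+\sum_z\frac{(p(z)-q(z))_+^2}{p(z)}\le2\Delta .
\end{equation}
The second relation is Cauchy--Schwarz. The left side of the third equals $\sum_z(p(z)-q(z))^2/\max\{p(z),q(z)\}$.

\paragraph{Item 1.}
Since $q(1-\rho)=\min\{p,q\}$, the law of $z$ is
\[
(1-t)\min\{p,q\}+t\min\{p,q\}+(p-q)_+=p .
\]
Moreover, $\Pr[z=y]\ge(1-t)^2\ge1-2t\ge1-\sqrt{2\Delta}$.

\paragraph{Item 2.}
Put $r=(p+q)/2$, and write $p=r(1+v)$ and $q=r(1-v)$ with $|v|\le1$. Then
\begin{align*}
\tfrac12\KL p\lambda+\tfrac12\KL q\lambda-\KL r\lambda
&=\tfrac12\sum_zr\bigl[(1+v)\ln(1+v)+(1-v)\ln(1-v)\bigr]\\
&\ge\tfrac12\sum_zrv^2=\frac\Delta4 .
\end{align*}

\paragraph{Item 3.}
Let $\phi(s)=s\ln s-s+1\ge0$. For $s\ge0$ we have
\[
\phi(s)\le(s-1)^2,\qquad\phi(1+s)\le s\ln(1+s).
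\]
Fix $y$, and put
\[
A=(1-\tau)K(\cdot\mid y)+\tau\lambda,\qquad B=(1-\tau)\mathbf 1_y+\tau\lambda .
\]
Then $\KL AB=\sum_zB(z)\,\phi(A(z)/B(z))$. For $z\ne y$ we have $B(z)=\tau\lambda(z)$ and $0\le A(z)-B(z)\le e_y(z)$. We bound three kinds of terms.

\smallskip\noindent\emph{The term $z=y$.}
Here $B(y)\ge1-\tau$ and $|A(y)-B(y)|\le(1-\tau)(t+\rho(y))$. The term is at most $2t^2+2\rho(y)^2$. By \eqref{eq:moments}, its average over $y\sim q$ is at most $5\Delta$.

\smallskip\noindent\emph{Terms with $z\ne y$ and $p(z)\le32\lambda(z)$.}
Such a term is zero if $p(z)=0$. Otherwise it is at most
\[
\frac{e_y(z)^2}{\tau\lambda(z)}\le\frac{64}\tau\left(\rho(y)^2p(z)+\frac{(p(z)-q(z))_+^2}{p(z)}\right).
\]
Summing over $z$ and averaging over $y$ gives at most $128\Delta/\tau$.

\smallskip\noindent\emph{Terms with $z\ne y$ and $s:=p(z)/\lambda(z)>32$.}
In this range $1+s\le(s/(2e))^2$. By concavity of the logarithm, the term is at most
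\[
p(z)\ln\Bigl(1+\frac s\tau\Bigr)\le\frac{p(z)}\tau\ln(1+s)\le\frac{2p(z)}\tau\ln\frac s{2e}
\le\frac2\tau\,\lambda'(z)\,\phi\Bigl(\frac{p(z)}{\lambda'(z)}\Bigr).
\]
The last step uses $\lambda'\le2\lambda$. Since $\phi\ge0$, these terms sum to at most $2\,\KL p{\lambda'}/\tau$.

\smallskip
Adding the three bounds proves Item 3.
\end{proof}

\subsection{Details of the thinness bound}\label{sub:entropy}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Draw $a\sim\pi$, and then draw $X$ and $Y$ independently from $G_a^b$. By symmetry, $\E_\pi(H_a(x)-H_a(y))^2=\sigma^2d(x\odot y)$ for fixed $x$ and $y$. We claim that
\begin{equation}\label{eq:ibp}
-\E\,H_a(X)\ge\frac{\beta\sigma^2}{2e}\,\E\,d(X\odot Y).
\end{equation}
For a Gaussian ensemble, the standard Gaussian integration by parts gives equality with $2$ in place of $2e$.

For a discrete ensemble, fix $j$. For $s\in[0,\beta]$, let $\langle\cdot\rangle_s$ denote the average over independent $x$ and $y$ drawn with probability proportional to
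\[
\exp\Bigl(-\beta\sum_{i\ne j}C_i(a_i,x)-sC_j(a_j,x)\Bigr).
\]
Differentiating gives
\[
\frac{d}{ds}\bigl\langle-C_j(a_j,x)\bigr\rangle_s=\frac12\bigl\langle(C_j(a_j,x)-C_j(a_j,y))^2\bigr\rangle_s .
\]
The measure at $s=0$ does not depend on $a_j$, so $\E\langle C_j(a_j,x)\rangle_0=0$. The probability of a pair $(x,y)$ at any $s$ is within a factor $e^{4\beta w_j}$ of its probability at $s=0$.

Put $d_j(x,y)=\E(C_j(a_j,x)-C_j(a_j,y))^2$. Integrate over $s$, compare with $s=0$, and then compare with $s=\beta$. This yields
\[
-\E\,C_j(a_j,X)\ge\frac\beta2e^{-4\beta w_j}\,\E\langle d_j\rangle_0\ge\frac\beta2e^{-8\beta w_j}\,\E\,d_j(X,Y).
\]
Admissibility gives $8\beta w_j\le1$. The constraints are independent and centered, so $\sum_jd_j(x,y)=\sigma^2d(x\odot y)$. Summing over $j$ proves \eqref{eq:ibp}.

Each $H_a(x)$ is centered and sub-Gaussian with variance proxy $\sigma^2$. Hence $-\E\,H_a(X)\le-\E\,\Hmin\le\sigma\sqrt{2n\ln2}$. With \eqref{eq:ibp}, this gives
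\[
\E\,d(X\odot Y)\le\frac{2e\sqrt{2\ln2}}b\le\frac7b .
\]
Finally, $X$ and $Y$ are independent given $a$, and conditioning does not increase entropy. Therefore
\[
\E_\pi\mathrm{Ent}(G_a^b)=\mathrm{Ent}(X\odot Y\mid a,Y)\le\mathrm{Ent}(X\odot Y)\le n\Lambda(7/b).\qedhere
\]
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

\paragraph{Scope of the reduction.}
The results concern random instances, and they provide no certificate of optimality. Symmetry is what stops an approximator from systematically avoiding the part of the cube that contains the optimum. Our proof therefore does not extend to small perturbations of an arbitrary instance. For discrete ensembles of constant density, the exponent of the overhead is small when the density is large, but our bound on it does not tend to zero with $\eta$.

\paragraph{Size of the overhead.}
We have not optimized the constants or the powers $1/8$ and $1/20$. The bounds are asymptotic, and they give nothing at accuracies such as $\eta=0.01$. For listing $T_\eta$ in the $k$-spin model, the best overhead exponent lies between the orders $\eta\log(1/\eta)$ and $\eta^{1/8}\log(1/\eta)$.

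\paragraph{Super-quadratic speedups.}
We do not determine $c^{\mathrm{cl}}$ or $c^{\mathrm q}$ for the $k$-spin model with $k\ge3$, nor whether $c^{\mathrm q}<c^{\mathrm{cl}}/2$. By Corollary~\ref{cor:exp}, these questions depend only on the cost of reaching a given energy per variable. They can now be approached with the tools developed for approximate optimization of spin glasses.

\end{document}
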